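\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tn}[1]{\|#1\|_{\tau}}

\title{\bfseries Certified Minimum-Variance Control of Linear Gaussian Systems from a Near-Minimax Number of Independent Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, in the minimax sense and up to logarithmic factors, how much noisy data is needed to learn a feedback gain with a guarantee that it stabilizes an unknown linear system. The noise is Gaussian with known covariance, and the data are one-step experiments whose states and inputs do not depend on that noise. For isotropic data, robust designs need order $(n+m)\gamma_\star^2$ samples, where $n$ and $m$ count states and inputs and $\gamma_\star$ is the best closed-loop $\mathcal H_\infty$ gain. It is shown that $\rho_\star+m\gamma_\star^2$ samples suffice up to logarithms, where $\rho_\star\le n\gamma_\star^2$ is the peak squared Frobenius norm of the pseudoinverse of the Hautus matrix on the unit circle. The controller that achieves this minimizes the variance of the data-based closed loop. It is validated by a stability test whose threshold contains no dimension. A second test certifies polyhedral chance constraints at every time, from a given initial state. No learner with a valid guarantee can improve the minimax rate by more than logarithmic factors, and the term $\rho_\star$ is necessary for every individual system on which it exceeds a constant multiple of $\gamma_\star^2$. In an example, the requirement drops from order $n^2$ to $n\log^3 n$.
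\end{abstract}

\noindent\textbf{Keywords:} Data-Driven Control, Minimum Variance, Probabilistic Safety, Sample Complexity

\section{Introduction}
Safe reinforcement learning (RL) usually relies on a backup controller that can be trusted before the agent has learned anything. If the plant is unknown, the backup must itself be learned from experiments that are expensive and possibly hazardous. This raises a basic question. How much data is needed to obtain a controller \emph{and} a guarantee that it works, and can this be much less than what is needed for an accurate model?

The standard route to a guarantee encloses the plant in a confidence set and designs one controller for the whole set \cite{dean,vanwaarde}. Recent work refines such sets \cite{modares26}. With $N$ isotropic samples, the spectral norm of the model error is of order $\sqrt{(n+m)/N}$. The small-gain argument of \cite{dean} therefore needs order $(n+m)\gamma_\star^2$ samples, where $\gamma_\star$ is the smallest achievable $\mathcal H_\infty$ gain from the disturbance to the state and input. Analyses of certainty equivalence also start from a small spectral error \cite{mania,simchowitz}, and so does the dimension-free perturbation bound of \cite{perdomo}. In all of these, one sensitive mode is paid for in every coordinate. The methods of \cite{hu,zhang} avoid identification in a different data model: they let the state grow along the unstable subspace, under assumptions on the spectrum. It is also known that stabilization can be exponentially hard for weakly actuated plants \cite{tsiamis}.

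Esmaeili, Niknejad and Modares \cite{source} advocate another route. They represent the closed loop by data and a decision variable, and choose that variable to reduce the variance caused by the noise in the data. A similar trace term serves as a regularizer in \cite{depersis}. They argue that this lowers the data requirement, and the saving they identify is a rank condition, from $n+m$ samples to $n+1$. Three obstacles stand between this idea and a statistical guarantee. First, their variance is computed as if the decision variable and the state were independent of the recorded noise. In fact, the controller is fitted to that noise, and the same realization acts at every time step. Second, their certificate concerns one step, and iterating it gives a confidence that decays geometrically \cite[Lemma 8]{modares22}. Third, their confidence ellipsoid multiplies the variance by at least $n$, which forces $N>n^2$ for isotropic data (Section~\ref{sec.example}).

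This paper shows that variance minimization nevertheless saves about as much data as any method can. The setting is static linear feedback, Gaussian noise with known covariance, and experiments whose states and inputs are independent of the recorded noise. For isotropic data and confidence $1-\delta$, the minimum-variance controller stabilizes the plant and passes a statistical test once
\begin{equation}\label{eq.rate}
N\gtrsim\rho_\star+\gamma_\star^2\Big(m+\log\frac1\delta\Big),\qquad
\rho_\star=\max_{|z|=1}\Tr\Big[\big((zI-A)(zI-A)^*+BB^\top\big)^{-1}\Big],
\end{equation}
up to logarithms of the dimensions and of a condition number. The quantity $\rho_\star$ charges each direction for its own sensitivity only. Consequently, a controller can be certified while the model error exceeds the distance to unstabilizability by almost $\sqrt n$. A second test gives chance constraints at all times, with explicit constants. Finally, \eqref{eq.rate} is shown to be necessary in the minimax sense for every learner whose guarantee is valid, whether direct or indirect. The term $\rho_\star$ is necessary system by system whenever $\rho_\star/\gamma_\star^2$ exceeds an absolute constant.

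Several ingredients come from other fields. The role of the Frobenius norm of a resolvent in the limiting spectrum of a randomly perturbed matrix is known \cite{ahmadian,bordenave}. The proofs use sequential Gaussian conditioning \cite{bolthausen}, the removal of a column in smoothed analysis \cite{sankar}, intersection--union testing \cite{berger}, data splitting by added noise \cite{rasines}, and the conditioned second-moment method \cite{perry}. The main difficulty specific to control is that the gain has $mn$ entries, all fitted to the noise that it must tolerate.

\section{Notations and Preliminaries}
The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The transpose, conjugate transpose and pseudoinverse of $X$ are $X^\top$, $X^*$ and $X^+$. A square matrix is stable if its spectral radius is less than one. The closed unit disc is $\DD$, and $\int$ denotes the average over the unit circle. For a function $f$ on the circle, $\|f\|_\infty=\sup\|f\|$ and $\|f\|_2^2=\int\|f\|_F^2$. The space $\mathcal H_2^r$ consists of the power series with square-summable coefficients in $\CC^r$. A standard Gaussian matrix has independent real $\mathcal N(0,1)$ entries, and $\Phi$ is the normal distribution function. The letters $C$ and $c$ denote large and small positive absolute constants, which may change from line to line.

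\begin{lemma}\label{lem.gauss}
\cite[Section 10]{halko} Let $\Gamma$ be an $n\times d$ standard Gaussian matrix, $X$ a fixed complex matrix with $n$ columns, and $t\ge0$. Each of the following fails with probability at most $e^{-t^2/2}$:
\begin{align}
\|\Gamma\|&\le\sqrt n+\sqrt d+t,\label{eq.g1}\\
\|X\Gamma\|_F&\le\sqrt d\,\|X\|_F+t\|X\|,\label{eq.g2}\\
\|X\Gamma\|&\le\sqrt2\,\big(\|X\|_F+(\sqrt d+t)\|X\|\big).\label{eq.g3}
\end{align}
\end{lemma}

These follow from the Chevet--Gordon inequality and Gaussian concentration. Complex $X$ is handled by stacking its real and imaginary parts, which accounts for the factor $\sqrt2$.

\begin{lemma}\label{lem.lax}
\cite{halmos} Every nonzero closed subspace of $\mathcal H_2^r$ that is invariant under multiplication by the variable equals $\Upsilon\mathcal H_2^d$ for some $d\le r$. Here $\Upsilon$ is analytic with $\|\Upsilon\|\le1$ in the open disc, and $\Upsilon^*\Upsilon=I$ almost everywhere on the circle. The orthogonal projection of $h$ onto this subspace has the value
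\begin{equation}\label{eq.proj}
\Upsilon(\zeta)\int\Upsilon(\omega)^*\,\frac{\omega h(\omega)}{\omega-\zeta}
\end{equation}
at $|\zeta|<1$, the average being taken over $\omega$.
\end{lemma}

\section{Problem Formulation}
Consider the system
\begin{equation}\label{eq.sys}
x(t+1)=Ax(t)+Bu(t)+w(t),
\end{equation}
where $x(t)\in\R^n$, $u(t)\in\R^m$, and $(A,B)$ is unknown. The data consist of $N$ transitions, stored column by column in
\begin{equation}
X_1=AX_0+BU_0+W_0,\qquad D=\begin{bmatrix}X_0\\U_0\end{bmatrix}.
\end{equation}

\begin{assumption}\label{as.noise}
The columns of $W_0$ and the vectors $w(t)$ are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma\succ0$ known.
\end{assumption}

\begin{assumption}\label{as.data}
The matrix $D$ is deterministic, and $X_0$ has full row rank.
\end{assumption}

\begin{remark}
By conditioning, the guarantees below also cover a random $D$ that is independent of $W_0$. An example is the last transition of each of $N$ independent rollouts, as analyzed in \cite{dean}. Consecutive samples of a single trajectory are not covered.
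\end{remark}

Let $r=\operatorname{rank}D$, so that $n\le r\le n+m$. Let the columns of $V\in\R^{N\times r}$ be an orthonormal basis of the row space of $D$, and define
\begin{equation}
E=\Sigma^{-1/2}X_0V,\qquad\Theta=\Sigma^{-1/2}(AX_0+BU_0)V,\qquad\hat\Theta=\Sigma^{-1/2}X_1V=\Theta+Z.
\end{equation}
The matrices $E$ and $\hat\Theta$ are known, and $Z$ is an $n\times r$ standard Gaussian matrix. A \emph{decision variable} is a matrix $G\in\R^{r\times n}$ with $EG=I$. It represents the gain $K_G=U_0VG\Sigma^{-1/2}$, and
\[
\Theta G=\Sigma^{-1/2}(A+BK_G)\Sigma^{1/2}.
\]
The true and the estimated closed-loop responses are
\begin{equation}
H_G(\zeta)=G(I-\zeta\Theta G)^{-1},\qquad\hat H_G(\zeta)=G(I-\zeta\hat\Theta G)^{-1}.
\end{equation}
They are right inverses of $M(\zeta)=E-\zeta\Theta$ and $\hat M(\zeta)=E-\zeta\hat\Theta$, respectively.

\begin{definition}\label{def.sound}
(\textbf{Sound learner}): A learner maps the data, possibly at random, to a gain $K$ or abstains. It is $\delta$-sound if, for every pair $(A,B)$, the probability that it returns a gain for which $A+BK$ is not stable is at most $\delta$. Throughout, $0<\delta\le1/4$.
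\end{definition}

\begin{definition}\label{def.index}
(\textbf{Uncertainty index}): Let $\gamma$ be the infimum of $\|H_G\|_\infty$ over decision variables with $\Theta G$ stable. If there is such a variable, set
\[
\rho=\max_{|\zeta|=1}\|M(\zeta)^+\|_F^2,\qquad\kappa=\gamma(\|E\|+\|\Theta\|),\qquad
\Psi=\rho+\gamma^2\Big(m+\log\frac{2r\kappa}{\delta}\Big).
\]
Otherwise, set $\Psi=\kappa=\infty$.
\end{definition}

Since $MH_G=I$, one has $\kappa\ge1$. Suppose that $\Theta G$ is stable. For $\zeta\in\DD$, let $\Pi(\zeta)$ be the orthogonal projector onto $\ker M(\zeta)$. It has rank $r-n\le m$, and $H_G=M^++\Pi H_G$ is an orthogonal decomposition. Together with the maximum principle, this gives
\begin{equation}\label{eq.frob}
\|M(\zeta)^+\|\le\|H_G\|_\infty,\qquad\|H_G(\zeta)\|_F^2\le\rho+m\|H_G\|_\infty^2,\qquad\forall\zeta\in\DD.
\end{equation}

The data are called \emph{isotropic} if $\Sigma=I$ and $DD^\top=NI$. With $V=D^\top/\sqrt N$, one then has $E=\sqrt N[I\ \ 0]$ and $\Theta=\sqrt N[A\ \ B]$. Hence
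\begin{equation}\label{eq.iso}
\rho=\frac{\rho_\star}{N},\qquad\gamma^2=\frac{\gamma_\star^2}{N},\qquad\kappa=\gamma_\star\big(1+\|[A\ \ B]\|\big),
\end{equation}
where $\rho_\star$ is given in \eqref{eq.rate} and
\[
\gamma_\star=\inf_{K\text{ stabilizing}}\ \max_{|z|=1}\left\|\begin{bmatrix}I\\K\end{bmatrix}(zI-A-BK)^{-1}\right\|.
\]

\begin{problem}\label{prob.main}
(\textbf{Certified backup control with the least data}): Design a $\delta$-sound learner that returns a gain from as few samples as possible. Given $x(0)$, a risk level $\epsilon$ and an admissible set $\mathcal S=\{x:F_lx\le g_l,\ l=1,\ldots,q\}$, also provide a data-based certificate that $\PP[x(t)\in\mathcal S]\ge1-\epsilon$ for all $t\ge0$.
\end{problem}

\section{Closed-loop Analysis for a Fixed Controller}
This section studies the effect of $Z$ on a controller chosen independently of it. The small-gain theorem asks for $\sqrt r\,\|H_G\|_\infty\le c$. Here $\sqrt r$ is replaced by a parameter $s$, whose square plays the role of an effective dimension. A complex matrix $Y$ with $r$ rows is called \emph{$s$-thin} if $\|Y\|\le1$ and $\|Y\|_F\le s$. The first lemma treats one frequency. It exploits the fact that a short orbit queries $Z$ in only a few directions.

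\begin{lemma}\label{lem.krylov}
Let $H\in\CC^{r\times n}$ be fixed, with $\|H\|\le\beta$ and $\|H\|_F\le s\beta$. Suppose that $s^2\ge C\log(2r)$ and $s\beta\le1/20$, and fix an $s$-thin matrix $Y$. Then, with probability at least $1-(r+2)e^{-s^2/4}$, the inverse $T=(I-HZ)^{-1}$ exists and
\[
\|T\|\le3\sqrt r,\qquad\|(T-I)Y\|\le40s\beta.
\]
\end{lemma}

\begin{proof}
Set $\alpha=5s\beta\le1/4$, $k=\lfloor s^2/2\rfloor$ and $d=\min(2k,r)$. Fix $y\in\CC^r$ and let $y_j=(HZ)^jy$. Choose real orthonormal vectors $q_1,\ldots,q_d$ successively so that, for $j<k$, the span of the first $\min(2j+2,r)$ of them contains the real and imaginary parts of $y_0,\ldots,y_j$. The images of those vectors under $Z$ determine $y_{j+1}$. Thus, $q_{i+1}$ can be chosen as a function of $Zq_1,\ldots,Zq_i$.

By induction on $i$, conditionally on $Zq_1,\ldots,Zq_i$, the restriction of $Z$ to the orthogonal complement of $q_1,\ldots,q_i$ is still standard Gaussian. Hence $\Gamma=ZQ$ is standard Gaussian, where $Q=[q_1,\ldots,q_d]$. Since $y_{j+1}=H\Gamma Q^\top y_j$ for $j<k$, inequality \eqref{eq.g3} with $t=s$ gives
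\begin{equation}\label{eq.orbit}
|(HZ)^jy|\le\alpha^j|y|,\qquad j=0,\ldots,k,
\end{equation}
except with probability $e^{-s^2/2}$.

Apply \eqref{eq.orbit} to $y$ and to the $r$ coordinate vectors. Then $\|(HZ)^j\|\le\sqrt r\alpha^j$ for $j\le k$. The condition on $s$ ensures that $3\sqrt r\alpha^{k-1}\le2/3$, and in particular $\|(HZ)^k\|\le1/2$. Summing the Neumann series in blocks of length $k$ shows that $T$ exists and $\|T\|\le3\sqrt r$. Moreover,
\begin{equation}\label{eq.vector}
|(T-I)y|\le\sum_{j=1}^{k-1}|y_j|+\|T\||y_k|\le2\alpha|y|.
\end{equation}
These conclusions fail with probability at most $(r+1)e^{-s^2/2}$.

Now take $y=Yg$, where $g$ is independent of $Z$ and has independent circular complex Gaussian entries of unit variance. By Gaussian concentration, $|Yg|\le2s$ except with probability $e^{-s^2}$. Therefore, except with probability $(r+2)e^{-s^2/2}$,
\begin{equation}\label{eq.joint}
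T\text{ exists},\qquad\|T\|\le3\sqrt r,\qquad|(T-I)Yg|\le4\alpha s.
\end{equation}
Suppose that $Z$ violates the conclusion of the lemma. Then either \eqref{eq.joint} fails for all $g$, or $\|(T-I)Y\|>8\alpha$. In the latter case, \eqref{eq.joint} fails whenever $|v^*g|\ge s/2$, where $v$ is a top right singular vector of $(T-I)Y$. This has conditional probability $e^{-s^2/4}$. Dividing the two probabilities proves the claim.
\end{proof}

\begin{lemma}\label{lem.uniform}
Let $G$ be fixed, with $\Theta G$ stable, and let $\|H_G\|\le\beta$ and $\|H_G\|_F\le s\beta$ on $\DD$. Let $L\ge\max(1,\beta\|\Theta\|)$ and $R=1+1/(2L)$. Suppose that $s^2\ge C\log(2rL)$ and $s\beta\le1/60$. Fix a family $\mathcal Y$ of at most $e^{s^2/10}$ matrices that are $s$-thin. Then, with probability at least $1-e^{-s^2/10}$, for all $|\omega|\le R$ the matrix $I-\omega\hat\Theta G$ is invertible and
\begin{equation}\label{eq.uniform}
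\|\hat H_G(\omega)\|\le C\beta,\qquad\|\hat H_G(\omega)\|_F\le Cs\beta,\qquad\|\hat H_G(\omega)ZY\|\le Cs\beta,
\end{equation}
for every $Y$ within spectral distance $1/r$ of a member of $\mathcal Y$.
\end{lemma}

\begin{proof}
Write $H=H_G$. For $|\omega|\le R$, choose $\zeta\in\DD$ with $|\omega-\zeta|\le1/(2L)$. The identity
\[
I-\omega\Theta G=\big(I-(\omega-\zeta)\Theta H(\zeta)\big)(I-\zeta\Theta G)
\]
shows that the left side is invertible, that $\|H(\omega)\|\le2\beta$, and that $\|H(\omega)\|_F\le2s\beta$. Also,
\begin{equation}\label{eq.lip}
H(\omega)-H(\omega')=(\omega-\omega')H(\omega)\Theta H(\omega'),
\end{equation}
so $\omega H(\omega)$ is $8\beta L$-Lipschitz on this disc. Set $T(\omega)=(I-\omega H(\omega)Z)^{-1}$. Wherever $T(\omega)$ exists, $I-\omega\hat\Theta G=(I-\omega ZH(\omega))(I-\omega\Theta G)$ is invertible, and
\begin{equation}\label{eq.TH}
\hat H_G=TH,\qquad\omega\hat H_GZ=T-I.
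\end{equation}

Take a net of the disc $|\omega|\le R$ with mesh $1/(144Lr^{3/2})$ and at most $CL^2r^3$ points. At each net point $\omega'$, apply Lemma~\ref{lem.krylov} to $\omega'H(\omega')$, with $3\beta$ in place of $\beta$. As thin matrices, use the members of $\mathcal Y$, the matrix $H(\omega')/(2\beta)$, and the normalized columns of $H(\omega')$. Require also that $\|Z\|\le3s\sqrt r$. By \eqref{eq.g1} and a union bound, all of this fails with probability at most $CL^2r^5e^{-3s^2/20}\le e^{-s^2/10}$.

On the remaining event, $\|(T(\omega')-I)Y\|\le120s\beta\le2$ for each of these thin matrices. Hence $\|\hat H_G(\omega')\|\le6\beta$ and $\|\hat H_G(\omega')\|_F\le6s\beta$. If $\omega'$ is the net point nearest to $\omega$, then
\[
\big\|\big(\omega H(\omega)-\omega'H(\omega')\big)Z\big\|\le\frac{s\beta}{6r}.
\]
It follows that $T(\omega)$ exists, $\|T(\omega)\|\le6\sqrt r$, and $\|T(\omega)-T(\omega')\|\le3s\beta$. With \eqref{eq.lip} and \eqref{eq.TH}, this gives the first two bounds in \eqref{eq.uniform}. It also gives the third for $Y\in\mathcal Y$ and $|\omega|=R$, and the maximum principle extends it to $|\omega|\le R$. Changing $Y$ by at most $1/r$ adds at most $C\beta\|Z\|/r\le Cs\beta$.
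\end{proof}

\section{Backup Policy Design: Minimum-Variance Approach}
The variance term in \cite{source} is proportional to $\Tr(GPG^\top)$. Here $P$ is taken to be the predicted stationary covariance, and this term is the whole objective:
\begin{align}\label{eq.mv}
&\min_{G,\;P\succ0}\ \Tr(GPG^\top)\\
&\mathrm{s.t.}\quad EG=I,\qquad P\succeq I+\hat\Theta GPG^\top\hat\Theta^\top.\nonumber
\end{align}
This is a semidefinite program in $P$ and $GP$. It has no tuning parameter. Its minimizer is denoted by $\hat G$.

Lemma~\ref{lem.uniform} cannot be applied to $\hat G$, which depends on $Z$. The next lemma removes this difficulty. It compares $\hat G$ with any competitor, separately for each initial state.

\begin{lemma}\label{lem.lqr}
Suppose that $\hat\Theta G$ is stable for some decision variable $G$. Then $\hat G$ exists and is unique, and $\hat\Theta\hat G$ is stable. Let $1<R\le3/2$ and $b\in\CC^n$. If $h$ is analytic on a neighborhood of $|\omega|\le R$ and $\hat M(\omega)h(\omega)\equiv b$, then
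\[
\|\hat H_{\hat G}\,b\|_\infty\le\Big(3+2\log\frac1{R-1}\Big)\max_{|\omega|\le R}|h(\omega)|.
\]
\end{lemma}

\begin{proof}
A series $y=\sum_ty_t\omega^t$ satisfies $\hat My=b$ exactly when $Ey_0=b$ and $Ey_{t+1}=\hat\Theta y_t$. Write $y_t=E^+x_t+v_t$ with $v_t\in\ker E$. Minimizing
\[
\sum_t|y_t|^2=\sum_t\big(|E^+x_t|^2+|v_t|^2\big)
\]
is then a stabilizable linear quadratic problem with positive definite weights. Its unique optimal trajectory is generated by one stabilizing static feedback, common to all initial states \cite{anderson}. Complex initial states are handled by taking real and imaginary parts. For a given stabilizing $G$, the least value in \eqref{eq.mv} is $\|\hat H_G\|_2^2$, the sum of these costs over the coordinate vectors $b$. Hence $\hat G$ is that feedback.

It follows that $\hat H_{\hat G}b$ is the element of least norm in $h+\{y\in\mathcal H_2^r:\hat My=0\}$. If this subspace is zero, there is nothing more to prove. Otherwise, it is closed and shift invariant, so $\hat H_{\hat G}b$ equals $h$ minus the projection \eqref{eq.proj}.

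For $|\zeta|<1$, the function $\Upsilon(\omega)^*/(\omega-\zeta)$ has only negative Fourier modes, and so it has mean zero. Thus, $\omega h(\omega)$ may be replaced in \eqref{eq.proj} by $\omega h(\omega)-\zeta h(\zeta)$. Let $\mu=\max_{|\omega|\le R}|h(\omega)|$. By Cauchy's estimate for the derivative of $\omega h(\omega)$ on $\DD$,
\[
\left|\frac{\omega h(\omega)-\zeta h(\zeta)}{\omega-\zeta}\right|\le2\mu\min\Big(\frac1{|\omega-\zeta|},\frac1{R-1}\Big).
\]
If $\theta\in[0,\pi]$ is the angle between $\omega$ and $\zeta$, then $|\omega-\zeta|\ge\theta/\pi$. The average of the minimum is therefore at most $1+\log(1/(R-1))$. Adding $|h(\zeta)|\le\mu$ and letting $|\zeta|\to1$ gives the bound.
\end{proof}

\begin{theorem}\label{thm.learn}
Let Assumptions \ref{as.noise} and \ref{as.data} hold, and suppose that
\begin{equation}\label{eq.cond}
\Psi\log^2(2\kappa)\le c.
\end{equation}
Then, with probability at least $1-\delta$, the program \eqref{eq.mv} is feasible, $A+BK_{\hat G}$ is stable, and the true response satisfies $\|H_{\hat G}\|_\infty\le C\gamma\log(2\kappa)$.
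\end{theorem}

\begin{proof}
Fix a deterministic $G_0$ such that $\Theta G_0$ is stable and $H=H_{G_0}$ satisfies $\|H\|_\infty\le\beta:=2\gamma$. Set $L=2\kappa$, $\Lambda=3+2\log(2L)$ and $s=C_1\sqrt\Psi/\gamma$, where $C_1$ is a large absolute constant. By \eqref{eq.frob}, the matrices $H(\zeta)/\beta$ and $\Pi(\zeta)$ are $s$-thin for all $\zeta\in\DD$.

Both families are $2L$-Lipschitz. For the first, this follows from \eqref{eq.lip}. For the second,
\[
\|(I-\Pi(\zeta'))\Pi(\zeta)\|=\|M(\zeta')^+(M(\zeta')-M(\zeta))\Pi(\zeta)\|\le L|\zeta-\zeta'|,
\]
and the same holds with $\zeta$ and $\zeta'$ exchanged. Let $\mathcal Y$ consist of their values on a net of $\DD$ with mesh $1/(2Lr)$. For large $C_1$, one has $|\mathcal Y|\le CL^2r^2\le e^{s^2/10}$ and $e^{-s^2/10}\le\delta$. By \eqref{eq.cond}, the product $\Lambda s\beta$ is smaller than any prescribed absolute constant.

Lemma~\ref{lem.uniform} now shows that, with probability at least $1-\delta$, the matrix $\hat\Theta G_0$ is stable and, for all $|\omega|\le R$ and $\zeta\in\DD$,
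\[
\|\hat H_{G_0}(\omega)\|\le C\beta,\qquad\|\hat H_{G_0}(\omega)Z\Pi(\zeta)\|\le Cs\beta,\qquad\|\hat H_{G_0}(\omega)ZH(\zeta)\|\le Cs\beta^2.
\]
Lemma~\ref{lem.lqr} is deterministic, so it applies with $h=\hat H_{G_0}b$ even when $b$ depends on $Z$. Take $b=v$, $b=Z\Pi(\zeta)v$ and $b=ZH(\zeta)v$, with arbitrary unit vectors $v$. Writing $\hat H=\hat H_{\hat G}$, one obtains
\begin{equation}\label{eq.transfer}
\|\hat H(\zeta)\|\le C\Lambda\beta,\qquad\|\hat H(\zeta)Z\Pi(\zeta)\|\le\frac12,\qquad\|\hat H(\zeta)ZH(\zeta)\|\le\frac\beta2,\qquad\forall\zeta\in\DD.
\end{equation}

It remains to return to the true plant. Fix $\zeta\in\DD$ and $x\in\CC^n$, and set
\[
y=\hat Gx,\qquad b=(I-\zeta\Theta\hat G)x=M(\zeta)y.
\]
Since $(I-\zeta\hat\Theta\hat G)x=b-\zeta Zy$, one has $y=\hat H(\zeta)(b-\zeta Zy)$. Moreover, $y=H(\zeta)b+y_0$ with $y_0\in\ker M(\zeta)$. This kernel has dimension at most $m$ and does not depend on the controller, which is why \eqref{eq.transfer} suffices. Indeed,
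\[
|y|\le C\Lambda\beta|b|+\frac\beta2|b|+\frac12|y_0|,\qquad|y_0|\le|y|+\beta|b|.
\]
Thus, $|y|\le C\Lambda\beta|b|$. In particular, $b=0$ implies $x=Ey=0$. So $I-\zeta\Theta\hat G$ is invertible on $\DD$, which is stability. Finally, $y=H_{\hat G}(\zeta)b$ gives the bound on the response.
\end{proof}

\begin{remark}
The gain $K_{\hat G}$ does not depend on $\Sigma$, and $D$ need not have full row rank. When it does, $K_{\hat G}$ is the linear quadratic regulator of the least-squares model with the state-input weight $(DD^\top)^{-1}$; compare \cite{dorfler}. The saving is thus compatible with forming a model. What is dispensed with is the accuracy of that model in spectral norm.
\end{remark}

\section{Data-based Certification}
Condition \eqref{eq.cond} involves the unknown plant. This section gives tests that use only data and are valid for every plant. They are stated for a decision variable $G$ chosen independently of $Z$, and Algorithm~\ref{alg.main} later creates that independence. Write $A_c=\Theta G$, $\hat A_c=A_c+ZG$, $H=H_G$ and $\hat H=\hat H_G$.

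Both tests rely on the following decomposition. Given a fixed nonzero $y\in\CC^r$, let the columns of $Q$ be a real orthonormal basis of $\operatorname{span}(\operatorname{Re}y,\operatorname{Im}y)$. Then
\begin{equation}\label{eq.split}
Z=Z'+\Gamma Q^\top,\qquad\Gamma=ZQ,\qquad Z'y=0,
\end{equation}
where $\Gamma$ is standard Gaussian, has at most two columns, and is independent of $Z'$.

\subsection{Stability Perspective}

\begin{theorem}\label{thm.stab}
Let Assumptions \ref{as.noise} and \ref{as.data} hold, and let $G$ be fixed. If $A+BK_G$ is not stable, then the test
\begin{equation}\label{eq.test}
\hat A_c\text{ is stable},\qquad\Big(\sqrt2+\sqrt{2\log(1/\delta)}\Big)\|\hat H\|_\infty<1
\end{equation}
is passed with probability at most $\delta$.
\end{theorem}

\begin{proof}
There are deterministic $\zeta\in\DD$ and $x\ne0$ with $x=\zeta A_cx$. Use \eqref{eq.split} with $y=Gx$. The matrix $I-\zeta(A_c+Z'G)$ annihilates $x$. It therefore has a unit left null vector $\ell$, a row vector that depends on $Z'$ only. Then $\ell(I-\zeta\hat A_c)=-\zeta\ell\Gamma Q^\top G$. If $\hat A_c$ is stable, it follows that
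\[
\ell=-\zeta\ell\Gamma Q^\top\hat H(\zeta),\qquad\text{so}\qquad1\le|\ell\Gamma|\,\|\hat H\|_\infty.
\]
Passing the test thus requires $|\ell\Gamma|>\sqrt2+\sqrt{2\log(1/\delta)}$. By \eqref{eq.g2}, conditionally on $Z'$, this has probability at most $\delta$.
\end{proof}

The usual robust test, obtained from \eqref{eq.g1}, is \eqref{eq.test} with $\sqrt n+\sqrt r$ in place of $\sqrt2$.

\subsection{Probabilistic Safety Perspective}
Set $\tau=\sqrt{2\log(216r/\delta)}$, and define the norm $\tn X=\sqrt2\|X\|_F+\tau\|X\|$. The next lemma bounds the effect of $Z$ in terms of quantities that themselves depend on $Z$.

\begin{lemma}\label{lem.post}
Let $Z$ be standard Gaussian, and let $S_0$, $N_0$, $N_1$, $N_2$ and the vector $y$ be fixed, complex and of compatible sizes. Put $S=S_0-N_1ZN_2$. When $S$ is invertible, put $X=N_0S^{-1}N_1$ and $J=N_2S^{-1}N_1$. Then
\[
\PP\big[S\text{ is invertible},\ \tn J\le\tfrac14,\ |XZy|>2\tn X|y|\big]\le2e^{-\tau^2/2}.
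\]
\end{lemma}

\begin{proof}
Assume $y\ne0$, use \eqref{eq.split}, and condition on $Z'$. Let $S'=S_0-N_1Z'N_2$. Consider only outcomes with $S$ invertible and $\tn J\le1/4$.

Suppose first that $\ell S'=0$ for some row $\ell\ne0$. Then $\ell=-\ell N_1\Gamma Q^\top N_2S^{-1}$. Hence $\ell N_1\ne0$ and $|\ell N_1|\le|\ell N_1\Gamma|\|J\|$. This forces $|\ell N_1\Gamma|>(\sqrt2+\tau)|\ell N_1|$, which has probability at most $e^{-\tau^2/2}$.

Suppose next that $S'$ is invertible, and define $X'$ and $J'$ with $S'$ in place of $S$. By \eqref{eq.g2}, except with probability $2e^{-\tau^2/2}$, one has $\|X'\Gamma\|\le\tn{X'}$ and $\|J'\Gamma\|\le\tn{J'}$. The resolvent identity gives
\begin{equation}\label{eq.res}
X=X'+X'\Gamma Q^\top J,\qquad J=J'+J'\Gamma Q^\top J.
\end{equation}
Therefore $\|X'\Gamma\|\le\tn X+\|X'\Gamma\|/4$, that is, $\|X'\Gamma\|\le\frac43\tn X$. Likewise, $\|J'\Gamma\|\le1/3$. Now multiply \eqref{eq.res} by $\Gamma$ on the right. The second identity gives $\|J\Gamma\|\le1/2$, and the first then gives $\|X\Gamma\|\le\frac32\|X'\Gamma\|\le2\tn X$. Since $Zy=\Gamma Q^\top y$, the claim follows.
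\end{proof}

Choose $\epsilon_l\in(0,1/2]$ with $\sum_l\epsilon_l\le\epsilon$. Set $k_l=\Phi^{-1}(1-\epsilon_l)$, $f_l=F_l\Sigma^{1/2}$ and $\xi=\Sigma^{-1/2}x(0)$. When $\hat A_c$ is stable, the following quantities can be computed from the data:
\[
\eta=\max_{|\zeta|=1}\tn{\hat H(\zeta)},\qquad\hat\sigma_l^2=\sum_{t\ge0}|f_l\hat A_c^t|^2,\qquad\hat\nu^2=\sum_{t\ge0}|G\hat A_c^t\xi|^2.
\]
Let $\sigma_l$ and $\nu$ be defined in the same way from $A_c$. The number $\hat\nu^2$ accumulates the variance caused by the data along the predicted trajectory.

\begin{theorem}\label{thm.safe}
Let Assumptions \ref{as.noise} and \ref{as.data} hold, and fix $G$, $x(0)$, $\mathcal S$ and the $\epsilon_l$. Consider the test that requires $\hat A_c$ to be stable, $\eta\le1/4$, and
\begin{equation}\label{eq.safe}
f_l\hat A_c^t\xi+\frac{\hat\sigma_l(k_l+4\tau\hat\nu)}{1-3\eta}\le g_l,\qquad\forall l=1,\ldots,q,\quad\forall t\ge0.
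\end{equation}
If $u=K_Gx$ fails to stabilize \eqref{eq.sys}, or gives $\PP[x(t)\in\mathcal S]<1-\epsilon$ for some $t$, then the test is passed with probability at most $\delta$.

Moreover, if $A_c$ is stable, the following holds for each $l$ with probability at least $1-\delta$. Whenever $\hat A_c$ is stable and $\eta\le1/4$, the left side of \eqref{eq.safe} exceeds the true value $f_lA_c^t\xi+k_l\sigma_l$ by an amount between $0$ and $C\sigma_l(\eta k_l+\tau\nu)$, for all $t$.
\end{theorem}

\begin{proof}
The second assertion is proved first. Let $\Omega=(I-\zeta A_c)^{-1}$, $\hat\Omega=(I-\zeta\hat A_c)^{-1}$, $y=H\xi$ and $\ell=f_l\Omega$. For each $\zeta$, both $y$ and $\ell$ are deterministic. The resolvent identity gives
\begin{equation}\label{eq.three}
\hat H\xi-y=\zeta\hat HZy,\qquad f_l(\hat\Omega-\Omega)\xi=\zeta f_l\hat\Omega Zy,\qquad f_l\hat\Omega-\ell=\zeta\ell Z\hat H.
\end{equation}
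Let $\mathcal A$ be the event that $\hat A_c$ is stable and $\eta\le1/4$. Fix $|\zeta|=1$. Apply Lemma~\ref{lem.post} to $S=I-\zeta\hat A_c$ with $N_1=\zeta I$, $N_2=G$, and $N_0$ equal to $G$ and then to $f_l$. Apply it also to $S^\top$, $Z^\top$ and $\ell^\top$, with $N_1=G^\top$ and $N_0=N_2=\zeta I$. Except with probability $6e^{-\tau^2/2}=\delta/(36r)$, the event $\mathcal A$ implies
\begin{equation}\label{eq.point}
|\hat H\xi-y|\le2\eta|y|,\qquad|f_l(\hat\Omega-\Omega)\xi|\le2(\sqrt2+\tau)|f_l\hat\Omega||y|,\qquad|f_l\hat\Omega-\ell|\le2\eta|\ell|.
\end{equation}

Let $\mathcal B$ be the set of frequencies at which \eqref{eq.point} fails, taken to be empty outside $\mathcal A$. By Parseval's identity, Fubini's theorem and Markov's inequality,
\[
\int\mathbf 1_{\mathcal B}|y|^2\le\frac{\nu^2}{9r},\qquad\int\mathbf 1_{\mathcal B}|\ell|^2\le\frac{\sigma_l^2}{9r},
\]
except with probability $\delta/2$. By \eqref{eq.g1}, $\|Z\|\le3\tau\sqrt r$ except with probability $\delta/2$. Use \eqref{eq.point} outside $\mathcal B$, and bound \eqref{eq.three} by means of $\|Z\|$ on $\mathcal B$. Since $\tau\|\hat H\|_\infty\le\eta$ and $\tau\ge2\sqrt2$, one obtains on $\mathcal A$
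\begin{equation}\label{eq.ci}
|\hat\nu-\nu|\le3\eta\nu,\qquad|\hat\sigma_l-\sigma_l|\le3\eta\sigma_l,\qquad\int|f_l(\hat\Omega-\Omega)\xi|\le4\tau\hat\sigma_l\nu.
\end{equation}
The last integral bounds every Taylor coefficient $f_l(\hat A_c^t-A_c^t)\xi$ in absolute value. Substituting \eqref{eq.ci} into \eqref{eq.safe} proves the second assertion.

For the first assertion, note that $\mathcal A$ implies \eqref{eq.test}. If $A_c$ is not stable, Theorem~\ref{thm.stab} therefore applies. Otherwise, Boole's inequality provides a deterministic pair $(l,t)$ with $\PP[F_lx(t)>g_l]>\epsilon_l$. The variable $F_lx(t)$ is Gaussian, with mean $f_lA_c^t\xi$ and variance at most $\sigma_l^2$. Hence $f_lA_c^t\xi+k_l\sigma_l>g_l$. The second assertion, used for this single $l$, shows that the test fails with probability at least $1-\delta$.
\end{proof}

Design and certification can share one data set, as summarized in Algorithm~\ref{alg.main}.

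\begin{algorithm}[h]
\caption{Certified minimum-variance learning}\label{alg.main}
\textbf{Inputs:} $X_0$, $U_0$, $X_1$, $\Sigma$, $\delta$. \quad\textbf{Output:} A gain, or abstention.
\begin{enumerate}
\item Draw an independent standard Gaussian matrix $Z_0$. Set $\hat\Theta_1=\hat\Theta+Z_0$ and $\hat\Theta_2=\hat\Theta-Z_0$.
\item Solve \eqref{eq.mv} with $\hat\Theta_1$ in place of $\hat\Theta$ to obtain $\hat G$. Abstain if it is infeasible.
\item Set $G=\sqrt2\hat G$, $\hat A_c=\hat\Theta_2\hat G$ and $\hat H(\zeta)=G(I-\zeta\hat A_c)^{-1}$. Return $K_{\hat G}$ if \eqref{eq.test} holds, and abstain otherwise.
\item If a safety certificate is requested, run the test of Theorem~\ref{thm.safe} with these $G$, $\hat A_c$ and $\hat H$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm.alg}
Under Assumptions \ref{as.noise} and \ref{as.data}, Algorithm~\ref{alg.main} is $\delta$-sound, and it issues a false safety certificate with probability at most $\delta$. If $\Psi\log^2(2\kappa)\le c$, then, with probability at least $1-\delta$, it returns a stabilizing gain and $\eta\le C\sqrt\Psi\log(2\kappa)\le1/4$.
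\end{theorem}

\begin{proof}
The matrices $(Z\pm Z_0)/\sqrt2$ are independent and standard Gaussian. Divide $E$, $\Theta$, $\hat\Theta_1$ and $\hat\Theta_2$ by $\sqrt2$. This multiplies decision variables by $\sqrt2$, doubles $\Psi$, and leaves $\kappa$ and all closed-loop matrices unchanged. Conditionally on $\hat\Theta_1$, the variable $G$ is fixed and $\hat A_c=A_c+Z_2G$ with $Z_2$ standard Gaussian. Theorems~\ref{thm.stab} and \ref{thm.safe} give the first two claims.

By Theorem~\ref{thm.learn}, with probability at least $1-\delta/2$, the true closed loop is stable and its response is bounded by $\beta=C\gamma\log(2\kappa)$. Take $s=C_2\sqrt\Psi/\gamma$ with a large absolute constant $C_2$. By \eqref{eq.frob}, the Frobenius norm of the response is at most $s\beta$. Apply Lemma~\ref{lem.uniform} to $Z_2$, with $L=C\kappa\log(2\kappa)$ and empty $\mathcal Y$. With conditional probability at least $1-\delta/2$, the matrix $\hat A_c$ is stable and $\eta\le C(s+\tau)\beta\le C\sqrt\Psi\log(2\kappa)$. For small $c$, this is at most $1/4$, and so \eqref{eq.test} holds.
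\end{proof}

\section{Data Requirements of Sound Learners}
This section shows that the data used by Algorithm~\ref{alg.main} cannot be reduced substantially. The idea is to build a random unstabilizable plant that the data cannot distinguish from the true one. The perturbation is spread over all singular directions of the Hautus matrix, and this is what produces the Frobenius norm.

\begin{theorem}\label{thm.lower}
Let Assumptions \ref{as.noise} and \ref{as.data} hold with $r=n+m$. Let $|z|\ge1$, and let $\lambda_1\ge\cdots\ge\lambda_k$ be some or all of the nonzero singular values of $(zE-\Theta)^+$. If
\[
\mu:=\sum_{i=1}^k\lambda_i^2\ge10^6\max(1,\lambda_1^2),
\]
then every $\delta$-sound learner returns a gain on this plant with probability at most $\delta+1/5$.
\end{theorem}

\begin{proof}
The matrix $X_1(I-VV^\top)$ is independent of $\hat\Theta$, and its law does not depend on the plant. It can be absorbed into the learner's randomness, so only $\hat\Theta$ is observed. Every real $n\times r$ matrix is the matrix $\Theta$ of some plant.

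Take orthonormal singular vectors $p_i$ and $v_i$ with $p_i^*(zE-\Theta)=v_i^*/\lambda_i$. Set $\alpha_i=\lambda_i/\mu$, so that $\sum\alpha_i\lambda_i=1$ and $\sum\alpha_i^2=1/\mu$. With independent phases $\theta_i$, uniform on the unit circle, define
\[
a=\sum_i\sqrt{\alpha_i}\theta_ip_i,\qquad b=\sum_i\sqrt{\alpha_i}\theta_iv_i,\qquad\ell=\sum_i\lambda_i\sqrt{\alpha_i}\theta_ip_i,\qquad\chi=\ell^*\bar a.
\]
Then $\ell^*(zE-\Theta)=b^*$ and $\ell^*a=1$. The symmetric matrix with entries $|p_i^\top p_j|^2$ has row sums at most one, by Bessel's inequality. Hence
\[
\EE\sum_j\alpha_j|a^\top p_j|^2=\sum_{i,j}\alpha_i\alpha_j|p_i^\top p_j|^2\le\frac1\mu,\qquad
\EE|\chi|^2\le2\sum_{i,j}\lambda_i^2\alpha_i\alpha_j|p_i^\top p_j|^2\le\frac{2\lambda_1^2}{\mu}.
\]
The first bound also holds for $b$ and the $v_j$. By Markov's inequality, the event
\[
\mathcal G=\Big\{|\chi|\le\tfrac12,\quad\sum_j\alpha_j|a^\top p_j|^2\le\frac{100}\mu,\quad\sum_j\alpha_j|b^\top v_j|^2\le\frac{100}\mu\Big\}
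\]
has probability at least $0.97$. On $\mathcal G$, set
\[
a_0=\frac{a-\bar\chi\bar a}{1-|\chi|^2},\qquad\Delta=a_0b^*+\bar a_0b^\top.
\]
The matrix $\Delta$ is real. Since $\ell^*a_0=1$ and $\ell^*\bar a_0=0$, one has $\ell^*(zE-\Theta-\Delta)=0$. As $DV$ is invertible, the plant $\Theta+\Delta$ fails the Hautus test at $z$. A $\delta$-sound learner returns a gain on it with probability at most $\delta$.

Draw the phases conditionally on $\mathcal G$, and let $\mathcal L$ be the likelihood ratio of $\Theta+\Delta+Z$ with respect to $\Theta+Z$. Gaussian integration gives $\EE\mathcal L^2=\EE\exp\Tr(\Delta^\top\Delta')$, where the left side is computed under the true plant and primes denote an independent copy. The matrix $\Delta$ is a combination of $ab^\top$, $ab^*$, $\bar ab^\top$ and $\bar ab^*$, with coefficients whose moduli sum to at most $4$. Therefore,
\[
|\Tr(\Delta^\top\Delta')|\le16\,\Xi^2,\qquad\Xi=\max\big(|a^*a'|,|a^\top a'|,|b^*b'|,|b^\top b'|\big).
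\]
Fix $\theta$ in $\mathcal G$, and remove the conditioning on $\theta'$ at the cost of a factor $1/0.97$. Each of the four inner products is a linear combination of the $\theta_j'$ whose squared coefficient moduli sum to at most $100/\mu$. Hoeffding's inequality for the real and imaginary parts gives $\PP[\Xi^2>t]\le16e^{-\mu t/400}$. Thus,
\[
\EE\mathcal L^2\le\frac1{0.97}\Big(1+\frac{256}{\mu/400-16}\Big)<1.16.
\]
The total variation distance between the two laws is at most $\frac12(\EE\mathcal L^2-1)^{1/2}\le1/5$, which proves the claim.
\end{proof}

The upper and lower bounds can now be compared. A learner is said to \emph{succeed} on a plant if it returns a gain with probability at least $1/2$.

\begin{theorem}\label{thm.rate}
Let Assumptions \ref{as.noise} and \ref{as.data} hold with isotropic data.

\textbf{I.} For every stabilizable plant, the $\delta$-sound Algorithm~\ref{alg.main} returns a stabilizing gain with probability at least $1-\delta$ if
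\[
N\ge C\log^2(2\kappa)\Big[\rho_\star+\gamma_\star^2\Big(m+\log\frac{(n+m)\kappa}{\delta}\Big)\Big].
\]

\textbf{II.} For every stabilizable plant with $\rho_\star\ge10^6\gamma_\star^2$, a $\delta$-sound learner that succeeds on it needs $N\ge10^{-6}\rho_\star$. This holds even if the learner is tailored to that plant.

\textbf{III.} Let $n\ge m\ge1$, $\bar\gamma\ge3$ and $n\le\bar\rho\le n\bar\gamma^2$. A $\delta$-sound learner that succeeds on all plants with $\|[A\ \ B]\|\le3$, $\rho_\star\le\bar\rho$ and $\gamma_\star\le\bar\gamma$ needs
\[
N\ge c\Big[\bar\rho+\bar\gamma^2\Big(m+\log\frac1\delta\Big)\Big].
\]
On this class $\kappa\le4\bar\gamma$, so Algorithm~\ref{alg.main} is minimax optimal up to logarithmic factors.
\end{theorem}

\begin{proof}
Part I is Theorem~\ref{thm.alg} combined with \eqref{eq.iso}. For Part II, apply Theorem~\ref{thm.lower} at the frequency attaining $\rho_\star$. There $\mu=\rho_\star/N$, and $\lambda_1^2\le\gamma_\star^2/N$ by \eqref{eq.frob}. Note that $\delta+1/5<1/2$.

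For Part III, consider first $A=(1-\sqrt{n/\bar\rho})I$ and $B=0$. This plant has $\rho_\star=\bar\rho$ and $\gamma_\star^2=\bar\rho/n\le\bar\gamma^2$. Part II gives $N\ge c\bar\rho$ if $n\ge10^6$. Consider next
\begin{equation}\label{eq.plant}
A=\begin{bmatrix}2I_m&0\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}b_0I_m\\0\end{bmatrix},
\end{equation}
with $b_0=3/\bar\gamma$. Here $\rho_\star\le n$, and the deadbeat gain shows that $\gamma_\star^2\le1+4/b_0^2\le\bar\gamma^2$. At $z=2$, there are $m$ singular values with $\lambda_i^2=1/(Nb_0^2)$. Theorem~\ref{thm.lower} gives $N\ge cm\bar\gamma^2$ if $m\ge10^6$.

Finally, setting $B_{11}=0$ in \eqref{eq.plant} makes the plant unstabilizable and shifts one entry of $\Theta$ by $\sqrt Nb_0$. By the Neyman--Pearson lemma, success on \eqref{eq.plant} requires $\sqrt Nb_0\ge\Phi^{-1}(1-\delta)$. Hence $N\ge c\bar\gamma^2\log(1/\delta)$. Up to a constant, this also implies the first bound when $n<10^6$ and the second when $m<10^6$. Averaging the three bounds finishes the proof.
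\end{proof}

\begin{remark}
Knowing in advance that the plant is stabilizable, as assumed in \cite{source}, does not help. A plant with an uncontrollable eigenvalue outside $\DD$ is a limit of controllable plants, and every fixed gain fails on all plants close enough to it. The law of the data is continuous in total variation. By Fatou's lemma, a learner that is $\delta$-sound on controllable plants returns a gain at the limit with probability at most $\delta$. A further limit covers eigenvalues on the unit circle.
\end{remark}

\section{Analytical Example}\label{sec.example}
Consider \eqref{eq.plant} with $m=1$, $b_0=n^{-1/2}$, isotropic data and fixed $\delta$. The plant has one weakly actuated unstable mode, whose direction is not given to the learner. Here $\rho_\star\le n$ and $\gamma_\star^2\le1+4n$. By Theorem~\ref{thm.rate}, Algorithm~\ref{alg.main} returns a certified gain from $N=Cn\log^3n$ samples. At this sample size, the least-squares model has a spectral error of order $(\log n)^{-3/2}$, whereas an unstabilizable plant lies at distance $n^{-1/2}$ from the true one.

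Compare this with a design that must stabilize a spectral-norm ball of deterministic radius around the least-squares model. Since $\|Z\|/\sqrt n\to2$ in probability \cite{geman}, covering the true plant with probability $1/2$ requires a radius of at least $(2-o(1))\sqrt{n/N}$. Replace the first row of the estimate of $[A\ \ B]$ by $(2,0,\ldots,0)$. The result is unstabilizable, and its distance from the estimate is at most $(1+o(1))\sqrt{n/N}+b_0$ with probability tending to one. If $N\le n^2/4$, it lies in the ball. Any such design therefore needs order $n^2$ samples, whatever controller it uses.

The variance inequality from which \cite[Theorem 4]{source} is derived has the same requirement, for every plant. Let $P_i$ and $G_i$ be its ellipsoid matrices and decision variables, with $X_0G_i=I$, and put $v_i=\Tr(G_iP_iG_i^\top)$. That inequality implies $P_i\succeq n(1+v_j)I$, where $j$ precedes $i$ cyclically. Since $\|G_i\|_F^2\ge n/N$, one gets $v_i\ge(n^2/N)(1+v_j)$. Summing around the cycle gives $N>n^2$.

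\section{Conclusion}
For linear Gaussian systems and independent experiments, minimizing the variance of the data-based closed loop yields a stabilizing controller as soon as the index $\Psi$ is logarithmically small. This can happen long before the model is accurate enough for robust design. Stability and chance constraints at all times can be certified from the same data. For isotropic data, the sample size needed for certified stabilization is minimax optimal up to logarithmic factors. It is also optimal in this sense for each individual plant with $\rho_\star\ge10^6m\gamma_\star^2$.

Three questions remain open. The first is whether the logarithmic factors can be removed. The second is whether the same rate holds for data from a single trajectory. The third is how to extend the safety certificate from linear backup gains to piecewise-affine controllers and to their interpolation with an RL policy.

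\end{document}
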